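\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of QSR-Dissipativity for Event-Triggered\\ Feedback Interconnections of Two IF-OFP Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input feed-forward output feedback passive (IF-OFP) systems are described by two real passivity indices. Rahnama, Xia and Antsaklis showed that a feedback loop of two such systems is QSR-dissipative when a relative-error event detector samples (i) the plant's output, (ii) the controller's output, or (iii) both outputs, and that it is $L_2$-stable if the resulting matrix $Q$ is negative definite. We give one short proof of all three statements, with the same matrices and for indices of any sign. It rests on a two-sided bound for a single communication link, which comes from a classical identity for squared norms and involves no passivity index. As in the original work, transmission is instantaneous and the conclusions hold along closed-loop trajectories for as long as these exist.
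\end{abstract}

\section{Introduction}

In a networked control system (NCS), the plant and the controller exchange data over a channel of limited capacity. Event-triggered sampling saves capacity by sending a new value only when the previous one has become too inaccurate. The price is a sampling error inside the loop. Dissipativity theory \cite{willems,hill} allows this error to be accounted for without a model of either subsystem.

Yu and Antsaklis \cite{yu} used passivity to derive triggering conditions for $L_2$-stability. Zhu, Xia and Antsaklis \cite{zhu} obtained passivity indices for loops with one sampler, at the output of either the plant or the controller. Rahnama, Xia and Antsaklis \cite{rxa} treated these two configurations and the one with two asynchronous samplers. Their main result is the QSR-dissipativity and stability theorem, stated once for each configuration \cite[Theorems 2, 6 and 10]{rxa}. A companion report \cite{rxa2} adds delays and quantization, and \cite{survey} surveys the area.

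For two samplers, the proof in \cite{rxa} expands the total supply rate into sixteen terms. Each sampling error appears in three mixed products, which are estimated separately. The estimates then branch three ways on the sign of each input passivity index, and one branch uses an auxiliary positive semidefinite matrix. The proof of \cite[Theorem 2]{rxa2} also proceeds by expansion and sign cases.

We replace this calculation by one observation. Write the input of a subsystem as $u=d+z+e$, where $d$ is the external signal, $z$ is the ideal feedback signal, and the sampling error satisfies $\|e\|^2\le\delta\|z\|^2$. Then $\|u\|^2-2d^Tz+\|e\|^2$ is a sum of two squares, and the parallelogram law gives
\[
-\delta\|z\|^2\;\le\;\|u\|^2-2d^Tz\;\le\;2\|d\|^2+(2+3\delta)\|z\|^2 .
\]
This disposes of two of the three mixed products before any index enters. The constants for a negative index in \cite{rxa} are read from the right-hand side. Those for a positive index follow, with room to spare, from the left-hand side.

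The ingredients are classical. The sum-of-squares identity is a rearrangement of Fr\'echet's three-vector identity \cite{frechet}, familiar from proofs of Hlawka's inequality. Adding storage functions and deducing stability from $Q<0$ are standard \cite{willems,hill}. The remaining mixed product is estimated as in \cite{rxa}. Our contribution is the reduction of the theorem to the displayed bound. We have not made a line-by-line comparison with \cite{zhu}, which concerns one sampler. As we recall it, its triggering threshold has free parameters and covers both signs of the index by one formula, so we claim no priority for a uniform treatment of signs or for better one-sampler constants.

Section~\ref{sec:back} recalls the definitions and Section~\ref{sec:prob} describes the loop. Section~\ref{sec:main} contains the theorem, its proof and its consequences for passivity. Section~\ref{sec:con} concludes.

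\section{Mathematical Background}\label{sec:back}

Consider a system $G$ given by $\dot x=f(x,u)$, $y=h(x,u)$, with $u(t),y(t)\in\mathbb R^m$. Inputs and outputs are locally square integrable. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For real $\nu$ we put $\nu^\pm=\max(\pm\nu,0)$, so that $\nu=\nu^+-\nu^-$ and $|\nu|-\nu=2\nu^-$.

\begin{definition}[\cite{willems,hill}]
$G$ is \emph{dissipative} with supply rate $\omega(u,y)$ and storage function $V\ge0$ if every trajectory satisfies
\[
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\omega(u(t),y(t))\,dt\qquad(t_0\le t_1).
\]
The differential form of this inequality is $\dot V\le\omega$. The system is \emph{QSR-dissipative} if $\omega=u^TRu+2u^TSy+y^TQy$ for constant matrices $Q,S,R$, with $Q$ and $R$ symmetric.
\end{definition}

\begin{definition}
$G$ is \emph{IF-OFP$(\nu,\rho)$}, where $\nu,\rho\in\mathbb R$, if it is dissipative with supply rate $u^Ty-\nu\|u\|^2-\rho\|y\|^2$. It is \emph{finite-gain $L_2$-stable} if it is dissipative with supply rate $\gamma^2\|u\|^2-\|y\|^2$ for some $\gamma>0$.
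\end{definition}

\section{Problem Statement}\label{sec:prob}

The plant $G_p$ is IF-OFP$(\nu_p,\rho_p)$ and the controller $G_c$ is IF-OFP$(\nu_c,\rho_c)$. Their supply rates are $\omega_p,\omega_c$ and their storage functions are $V_p,V_c$. They are connected by
\begin{equation}\label{eq:loop}
u_p=w_1-\hat y_c,\qquad u_c=w_2+\hat y_p ,
\end{equation}
where $w_1,w_2$ are external inputs and $\hat y_j$ is the received value of $y_j$, for $j\in\{p,c\}$. Let $e_j=y_j-\hat y_j$.

On a \emph{direct} link, $e_j=0$. On a \emph{sampled} link, $\hat y_j$ is the last transmitted value. A new value is sent, without delay, when the condition $\|e_j\|^2>\delta_j\|y_j\|^2$ is triggered, where $\delta_j\in(0,1]$. The detector thus maintains
\begin{equation}\label{eq:trig}
\|e_j(t)\|^2\le\delta_j\|y_j(t)\|^2 .
\end{equation}
This is the only property of the detector used here or in \cite{rxa}. In particular, two detectors need not be synchronized. All statements concern closed-loop trajectories on their interval of existence. Like \cite{rxa}, we do not address existence of solutions or accumulation of events.

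We seek a supply rate for the loop with input $w=(w_1^T,w_2^T)^T$ and output $y=(y_p^T,y_c^T)^T$.

\section{Main Results}\label{sec:main}

\subsection{QSR-Dissipativity and $L_2$-Stability for the Three Configurations}

Define
\[
\kappa(\nu,\delta)=\delta+\nu^+(1+\delta)+\nu^-(2+3\delta),\qquad
\beta_p=\rho_p-\kappa(\nu_c,\delta_p),\qquad
\beta_c=\rho_c-\kappa(\nu_p,\delta_c).
\]
The numbers $\beta_p$ and $\beta_c$ are those defined piecewise in \cite{rxa}, where they are called $\beta(\nu_c)$ and $\beta(\nu_p)$ respectively.

\begin{theorem}[{\cite[Theorems 2, 6 and 10]{rxa}}]\label{thm:main}
The loop of Section~\ref{sec:prob} is QSR-dissipative from $w$ to $y$, with storage function $V=V_p+V_c$ and
\[
S=\begin{bmatrix}\frac12I&\nu_pI\\-\nu_cI&\frac12I\end{bmatrix},\qquad
R=-\begin{bmatrix}r_pI&0\\0&r_cI\end{bmatrix},\qquad
Q=-\begin{bmatrix}q_pI&0\\0&q_cI\end{bmatrix},
\]
where
\[
\renewcommand{\arraystretch}{1.3}
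\begin{array}{l|cccc}
\text{sampled outputs}&r_p&r_c&q_p&q_c\\\hline
\text{(i) plant}&\nu_p&\nu_c-|\nu_c|&\beta_p&\rho_c+\nu_p-\frac14\\
\text{(ii) controller}&\nu_p-|\nu_p|&\nu_c&\rho_p+\nu_c-\frac14&\beta_c\\
\text{(iii) both}&\nu_p-|\nu_p|&\nu_c-|\nu_c|&\beta_p-\frac14&\beta_c-\frac14
\end{array}
\]
If $q_p>0$ and $q_c>0$, the loop is finite-gain $L_2$-stable.
\end{theorem}

\begin{proof}
Take either subsystem, with indices $\nu,\rho$ and output $v$. By \eqref{eq:loop} its input is $u=d+z+e$, where
\[
(d,z,e)=(w_1,-y_c,e_c)\ \text{ for }G_p,\qquad
(d,z,e)=(w_2,y_p,-e_p)\ \text{ for }G_c .
\]
Put $D=\|u\|^2-2d^Tz$ and $E=e^Tv-\nu D$. The supply rate of the subsystem is then $d^Tv+z^Tv-2\nu d^Tz-\rho\|v\|^2+E$. The terms $z^Tv$ of the two subsystems cancel, so
\begin{equation}\label{eq:sum}
\omega_p+\omega_c=2w^TSy-\rho_p\|y_p\|^2-\rho_c\|y_c\|^2+E_p+E_c .
\end{equation}
To bound $E$ we use the identity
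\begin{equation}\label{eq:id}
D+\|e\|^2=\|d+e\|^2+\|z+e\|^2 ,
\end{equation}
in which both sides equal $\|d\|^2+\|z\|^2+2\|e\|^2+2e^T(d+z)$.

If the link entering the subsystem is direct, then $e=0$ and
\begin{equation}\label{eq:direct}
E=-\nu\|d\|^2-\nu\|z\|^2 .
\end{equation}
If it is sampled with threshold $\delta$, then $\|e\|^2\le\delta\|z\|^2$ by \eqref{eq:trig}. By the parallelogram law, the right side of \eqref{eq:id} lies between $0$ and $2\|d\|^2+2\|z\|^2+4\|e\|^2$. Hence
\begin{equation}\label{eq:two}
-\delta\|z\|^2\le D\le2\|d\|^2+(2+3\delta)\|z\|^2 .
\end{equation}
Since $-\nu D=\nu^+(-D)+\nu^-D$ and $e^Tv\le\|e\|^2+\frac14\|v\|^2$, we get
\begin{equation}\label{eq:sampled}
E\le\tfrac14\|v\|^2+2\nu^-\|d\|^2+\bigl[\delta+\nu^+\delta+\nu^-(2+3\delta)\bigr]\|z\|^2 ,
\end{equation}
and the bracket is at most $\kappa(\nu,\delta)$.

Substitute into \eqref{eq:sum}, using \eqref{eq:sampled} for $E_c$ in (i), for $E_p$ in (ii) and for both in (iii), and \eqref{eq:direct} otherwise. The coefficients obtained are those in the table:
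\begin{equation}\label{eq:qsr}
\omega_p+\omega_c\le w^TRw+2w^TSy+y^TQy .
\end{equation}
Adding the dissipation inequalities of $G_p$ and $G_c$, in integral or differential form, proves the first assertion.

Finally, suppose $q=\min(q_p,q_c)>0$. Since $2w^TSy\le\frac q2\|y\|^2+\frac2q\|S\|^2\|w\|^2$, the right side of \eqref{eq:qsr} is at most $\frac q2(\gamma^2\|w\|^2-\|y\|^2)$, where $\gamma^2=2\|R\|/q+4\|S\|^2/q^2$. So the loop is finite-gain $L_2$-stable, with storage function $2V/q$.
\end{proof}

The bracket in \eqref{eq:sampled} equals $\kappa(\nu,\delta)-\nu^+$. The same proof therefore gives the theorem with $\beta_p+\nu_c^+$ and $\beta_c+\nu_p^+$ in place of $\beta_p$ and $\beta_c$.

\begin{example}
Take configuration (i) with the indices of \cite[Example 2]{rxa}, namely $(\nu_p,\rho_p)=(0,1)$ and $(\nu_c,\rho_c)=(0.3,0.5)$. Then $q_c=\frac14$ and $\beta_p=0.7-1.3\,\delta_p$, so Theorem~\ref{thm:main} gives stability for $\delta_p<7/13$. Using $\beta_p+\nu_c^+$ extends this range to $\delta_p<10/13$.
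\end{example}

\subsection{Passivity and Passivity Indices}

The other results of \cite{rxa} are applications of the main theorem. They too can be treated for the three configurations together.

\begin{corollary}\label{cor}
Let $r_p,r_c,q_p,q_c$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The loop is IF-OFP$(\epsilon_0,\delta_0)$ from $w$ to $y$ if
\[
\epsilon_0<\min(r_p,r_c),\qquad
\delta_0\le\min\Bigl(q_p-\frac{\nu_c^2}{r_c-\epsilon_0},\;q_c-\frac{\nu_p^2}{r_p-\epsilon_0}\Bigr).
\]
\item[(b)] For $w_2=0$, it is IF-OFP$(\epsilon_0,\delta_0)$ from $w_1$ to $y_p$ if
\[
q_c\ge0,\qquad \epsilon_0\le r_p,\qquad \delta_0\le q_p,\qquad (r_p-\epsilon_0)q_c\ge\nu_p^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The right side of \eqref{eq:qsr} equals
\[
w^Ty+\bigl(2\nu_pw_1^Ty_c-r_p\|w_1\|^2-q_c\|y_c\|^2\bigr)
+\bigl(-2\nu_cw_2^Ty_p-r_c\|w_2\|^2-q_p\|y_p\|^2\bigr).
\]
If $a,b\ge0$ and $ab\ge\nu^2$, then $|2\nu\,\xi^T\eta|\le a\|\xi\|^2+b\|\eta\|^2$ for all vectors $\xi,\eta$. For (a), apply this with $(a,b)=(r_p-\epsilon_0,q_c-\delta_0)$ in the first bracket and $(a,b)=(r_c-\epsilon_0,q_p-\delta_0)$ in the second. For (b), apply it with $(a,b)=(r_p-\epsilon_0,q_c)$ in the first bracket; the second is $-q_p\|y_p\|^2\le-\delta_0\|y_p\|^2$.
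\end{proof}

Part (a) contains Theorems 3, 7 and 11 of \cite{rxa}. Part (b) with $\epsilon_0=\delta_0=0$ contains Theorems 4, 8 and 12. Part (b) also gives Theorems 5 and 9 when $q_c>0$, and Theorem 13 when $q_c\ge0$. The statements of these last three theorems omit the condition on $q_c$, although the proofs of Theorems 9 and 13 list it. The next example shows that it cannot simply be dropped. This does not affect Theorem~\ref{thm:main}.

\begin{example}
The plant $\dot x=-2x+u_p$, $y_p=x$ is IF-OFP$(0,2)$ with $V_p=x^2/2$. The controller $y_c=-4u_c$ is IF-OFP$(0,-\frac14)$ with $V_c=0$. In each configuration $q_p>0>q_c$. The inputs $w_1\equiv-2$, $w_2\equiv0$ admit the constant trajectory $x\equiv1$, with no sampling error. As stated, Theorems 5 and 9 of \cite{rxa} allow $(\epsilon_0,\delta_0)=(-\frac14,0)$, and Theorem 13 allows $(0,0)$. The supply rate $w_1y_p-\epsilon_0w_1^2-\delta_0y_p^2$ then equals $-1$ and $-2$, respectively. Every storage function is constant on this trajectory, so the dissipation inequality fails.
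\end{example}

\section{Conclusion}\label{sec:con}

For two IF-OFP systems joined by delay-free links with relative-error triggering, the QSR-dissipativity theorem of \cite{rxa} follows from the link bound \eqref{eq:two} and one use of Young's inequality per sampled link. The same bound serves both links and indices of either sign. When $Q<0$, one more use of Young's inequality gives $L_2$-stability with an explicit gain.

\end{document}
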